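# HOW FAR CAN ADAPTIVE WEIGHTING MOVE A ONE-STEP GENERATOR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-step generators such as MeanFlow are trained with residual-dependent weights, which replace the conditional mean velocity by a robust estimate. Existing theory describes this change at a single input. We bound its effect on the generated distribution. For any distribution on $[-1,1]^d$ smoothed by a fixed amount of Gaussian noise, and any weighting exponent $p$, the population-optimal one-step generator is within $O(\log d)$ nats of the data in KL divergence. No log-concavity or Lipschitz condition is needed, and the learned field may be discontinuous. Mode proportions can change by a constant amount in arbitrarily high dimension, but superpolynomially rare events remain rare. For the corresponding diffusion sampler we obtain a dimension-free bound. Without smoothing there is a sharp threshold: for polynomially small offsets, the worst-case velocity bias per coordinate vanishes if and only if $p\le1$.

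## 1 INTRODUCTION

Flow matching learns a velocity field that transports noise to data (Lipman et al., 2023). MeanFlow and improved MeanFlow (iMF) learn its time average and generate in one call (Geng et al., 2025; 2026). Both divide each squared residual by a detached power of itself. The correctness of flow matching rests on regression to a conditional mean, and this weighting removes that guarantee.

Anonymous (2027) analyze the conditional law that the weighting selects. They prove that its total variance does not increase for $0<p\le1$, and they observe large changes in class proportions at nearly unchanged FID. As they note, their theorem does not address the generated distribution. It leaves open whether a biased field only redistributes mass among plausible samples or can also produce samples that the data would essentially never contain.

A perturbation argument does not settle this. Between well-separated modes, the bias can have norm of order $\sqrt d$ and the velocity Jacobian can have norm of order $d$. We instead use the fact that the learned velocity minimizes a *radial* loss. Our contributions are:

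- **A guarantee for one-step generation.** With a noise floor, the log density ratio between generated samples and data is at most $O(\log d)$, with a Gaussian upper tail (Theorem 1). The generated law is close to a reweighting of the data's components (Corollary 2), and this reweighting persists in high dimension (Proposition 3).
- **A dimension-free bound on the field.** Under the same assumption, the likelihood-weighted squared bias, summed over all coordinates, is bounded independently of $d$ (Theorem 4).
- **A sharp exponent.** Without a noise floor, this bias is $\widetilde O(d^{p/(1+p)})$ for $p\le1$ and can be $\Omega(d)$ for every $p>1$ (Theorem 5).

All results concern global population optima. We do not analyze neural optimization.

## 2 RELATED WORK

**Adaptive objectives.** Pseudo-Huber losses are standard in consistency training (Song & Dhariwal, 2024), and Li & Dong (2026) study other residual weights under data contamination. Kim et al. (2025) show numerically that pseudo-Huber training changes flow marginals. The closest work is Anonymous (2027), whose regression formulation and robust-loss interpretation we adopt. Minsker & Strawn (2023) compare the geometric median of a fixed law with its mean. We know of no earlier general bound on the distribution that these losses generate.

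**Errors of deterministic samplers.** The Wasserstein bounds of Benton et al. (2024) are exponential in an integrated Lipschitz constant, which can be of order $d$ here. The total-variation bounds of Li et al. (2024) need small errors in both the score and its Jacobian. They cannot be informative in general here, since the total-variation error does not vanish. Invertibility and a density-ratio identity are known for a step with the exact posterior mean (arXiv:2612.43481). Our Lemma 7 proves injectivity for radial minimizers, which need not form a gradient field.

**Biased fields and localization.** Chidambaram et al. (2024) determine the effect of guidance on simple mixtures, and Porteous et al. (2026) track the density ratio of approximate posterior samplers. Our field estimates use stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022), where trace potentials are a standard tool. We apply such a potential to a kernel embedding of the posterior.

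## 3 THE GENERATED DISTRIBUTION

### 3.1 Adaptive fields and generated laws

Let $S$ have an arbitrary law on a subset of $\mathbb R^d$ of diameter at most $R$, where $R>0$. With independent standard Gaussian vectors $G,X_1$ and a noise floor $s\ge0$, set

$$X_0=S+sG,\qquad X_t=(1-t)X_0+tX_1,\qquad Y=X_1-X_0 .$$

Generation runs from $t=1$ to $t_0\in[0,1)$. Its target is the law $P$ of $X_{t_0}$, which is the data law when $t_0=0$. The exact velocity is $v^*(x,t)=\mathbb E[Y\mid X_t=x]$.

Fix $p,\varepsilon>0$. Squared regression with the detached weight $(|c-Y|^2+\varepsilon)^{-p}$ follows the gradient of a radial loss. An *adaptive field* is any Borel selection

$$v(x,t)\in\arg\min_{c\in\mathbb R^d}\ \mathbb E\Big[\int_0^{|c-Y|^2}(r+\varepsilon)^{-p}\,dr\ \Big|\ X_t=x\Big].\tag{1}$$

In iMF, the conditional law of $Y$ does not depend on the interval length. When the corrected prediction equals $v$ on every interval, the network satisfies the MeanFlow identity for $v$. One call then returns the endpoint of $\dot x=v(x,t)$.

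For $p\le1/2$, the minimizer is unique and smooth. For larger $p$ it can jump. To cover both cases, convolve $v$ in $x$ with an even, smooth, compactly supported mollifier of width $\eta$, and integrate from $N(0,I)$. A *generated law* $Q$ is any weak limit point of the endpoint laws as $\eta\to0$. Such limits always exist. For smooth $v$, $Q$ is the usual endpoint law.

Our bounds use

$$\sigma_t^2=t^2+(1-t)^2s^2,\qquad T=\frac{1-t_0}{\sigma_{t_0}},\qquad \chi=\frac{R^2}{ds^2+\varepsilon t_0^2},\qquad L=\log(2+RT).$$

For $S\in[-1,1]^d$, we have $\chi=O(1)$ and $L=O(\log d)$ in two settings. The first has fixed $s>0$, with $t_0=0$ and any $\varepsilon$. The second has $s=0$, fixed $t_0>0$ and $\varepsilon\propto d$, as when squared residuals are averaged over coordinates.

### 3.2 Logarithmic distortion

**Theorem 1 (One-step generation under adaptive weighting).** *Let $p>0$, $d\ge2p+4$ and $\chi<\infty$. There is a constant $C$, depending only on $p$ and $\chi$ and polynomially bounded in $\chi$, such that every generated law satisfies $Q\ll P$ and*

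$$Q\Big(\log\frac{dQ}{dP}>C(L+a)\Big)\le3e^{-a^2}\quad(a\ge0),\qquad \mathrm{KL}(Q\|P)\le CL.\tag{2}$$

In particular, $Q(A)\le e^{C(L+a)}P(A)+3e^{-a^2}$ for every event $A$. In both settings above, an event of data probability $d^{-\omega(1)}$ therefore has generated probability $d^{-\omega(1)}$. This includes the regions between well-separated modes, where the field is most biased.

**Corollary 2 (Generation reweights components).** *Under the assumptions of Theorem 1, suppose $P=\int P_j\,\gamma(dj)$, where each $P_j$ is $\alpha$-strongly log-concave. Then some mixing law $\gamma'$ satisfies*

$$\mathrm{KL}(\gamma'\|\gamma)+\frac\alpha2\,W_2^2\Big(Q,\int P_j\,\gamma'(dj)\Big)\le CL .$$

*Proof.* Attach a label $j$ to a sample from $Q$ using the posterior of $j$ under $P$. Let $\gamma'$ be the label's law and $Q_j$ the conditional law of the sample. The chain rule gives $\mathrm{KL}(Q\|P)=\mathrm{KL}(\gamma'\|\gamma)+\int\mathrm{KL}(Q_j\|P_j)\,\gamma'(dj)$. Apply Talagrand's inequality $\mathrm{KL}(Q_j\|P_j)\ge\frac\alpha2W_2^2(Q_j,P_j)$ (Otto & Villani, 2000) and convexity of $W_2^2$. ∎

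The corollary always applies with $j=S$. In the first setting, generated samples are thus within Wasserstein distance $O(\sqrt{\log d})$ of $S'+sG$, where $S'$ is a reweighting of $S$. For comparison, $|sG|$ is of order $\sqrt d$. The reweighting itself does not disappear.

**Proposition 3 (Proportions shift in every high dimension).** *Let $P=\frac23N(0,I)+\frac13N(\sqrt d\,e_1,I)$, $t_0=0$, $\varepsilon\le1$ and $d\ge2p+4$. There is a half-space $H\ni0$ with $P(H)=2/3$ and $Q(H)\ge2/3+c_p$, where $c_p>0$ depends only on $p$.*

The dimension dependence of the KL bound is therefore optimal up to the logarithm.

### 3.3 A monotone energy for radial losses

After rescaling, the flow is $\dot z=f$, where $f$ minimizes $\mathbb E_\nu\rho(|S-f|^2)$ under the posterior $\nu$ of $S$ given $\tau S+N(0,I)=z$. Along a trajectory, the log likelihood of each value of $S$ changes at rate $g=(z-\tau S)\cdot(S-f)$. The proof bounds the growth of the density ratio by $\operatorname{Var}_\nu g$, which measures how fast the posterior moves. We must then exclude trajectories that cycle rapidly among modes and gain density on every cycle.

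To do so, define an energy $\mathcal E$ implicitly by

$$\mathbb E_\nu\,\rho(U)=\mathbb E_\nu\,\rho(V),\qquad U=\frac{\mathcal E-|z-\tau S|^2}{\tau^2},\qquad V=|S-f|^2.\tag{3}$$

The right side is a minimum value, so $\mathcal E$ is continuous even when $f$ jumps. Moreover, $\tau(U-V)/2$ equals $g$ plus a constant. Differentiating (3) therefore produces the term $\mathbb E_\nu[(\rho(U)-\rho(V))(U-V)]$, which is nonnegative for every increasing $\rho$, convex or not. Up to a controlled source term, motion of the posterior always consumes energy. Appendices A.1–A.4 give the full proof.

## 4 FIELD BIAS AND THE CRITICAL EXPONENT

We measure the bias of the field by

$$\mathcal B=\int_{t_0}^1\frac{1-t}{t}\,\mathbb E|v(X_t,t)-v^*(X_t,t)|^2\,dt .$$

By Girsanov's theorem, this is the KL divergence from the exact reverse diffusion to the one built from $v$, as laws on paths. The output $Q_{\rm sde}$ of that sampler therefore satisfies $\mathrm{KL}(P\|Q_{\rm sde})\le\mathcal B$ (Song et al., 2021).

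**Theorem 4 (Dimension-free field bias).** *Under the assumptions of Theorem 1,*

$$\mathcal B\le C_p(1+\chi)^p\log^2(2+\chi).$$

*This also holds for any Borel selection of stationary points in (1).*

Without a noise floor and with small $\varepsilon$, a single data point of small posterior mass can dominate the weights. The exponent decides whether such points can attract the optimum at all times.

**Theorem 5 (Sharp threshold without a noise floor).** *Let $s=0$, $t_0\in(0,1)$ and $\varepsilon\le1$. Constants depend only on $p$ and $t_0$.*

*(a) If $0<p\le1$, every data law on $[-1,1]^d$ and every adaptive field satisfy*

$$\mathcal B\le C\,d^{\,p/(1+p)}\log(2d/\varepsilon).$$

*(b) If $p>1$, then for all large $d$ there is a law on $\{-1,1\}^d$ for which every adaptive field has $\mathcal B\ge cd$ whenever $\varepsilon\le d^{-1/(p-1)}$. For $p>2$, this holds for every $\varepsilon\le1$.*

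Thus $\mathcal B/d\to0$ uniformly over data laws, for every polynomially small offset, exactly when $p\le1$. The variance boundary of Anonymous (2027) is also the boundary for vanishing bias per coordinate, and the MeanFlow default $p=1$ is the largest exponent with this property.

## 5 CONCLUSION

With a noise floor, adaptive weighting moves a one-step generator by only logarithmically many nats. This is enough to change mode proportions but not to make superpolynomially rare samples common, which is consistent with the observed class shifts at similar FID.

Some limits remain. The constant in Theorem 1 is large when the floor is small, so the theorem describes scaling with dimension and is not a numerical certificate. It also allows individual modes to be lost. We do not know whether its logarithm is necessary, whether a one-step analogue holds without a floor and with small $\varepsilon$, or whether the rate in Theorem 5(a) is optimal.

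## REFERENCES

Anonymous. What does one-step flow matching learn with adaptive weighting? Under review at ICLR, 2027.

J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

Z. Geng, M. Deng, X. Bai, J. Z. Kolter, and K. He. Mean Flows for one-step generative modeling. *NeurIPS*, 2025.

Z. Geng, Y. Lu, Z. Wu, E. Shechtman, J. Z. Kolter, and K. He. Improved Mean Flows: On the challenges of fastforward generative models. *CVPR*, 2026.

B. Kim, Y.-G. Hsieh, M. Klein, M. Cuturi, J. C. Ye, B. Kawar, and J. Thornton. Simple ReFlow: Improved techniques for fast flow models. *ICLR*, 2025.

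G. Li, Y. Wei, Y. Chi, and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.

L. Li and Y. Dong. Robust diffusion models via divergence-induced weighted denoising. arXiv:2606.22521, 2026.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.

*Off-support geometry of few-step diffusion and flow matching.* arXiv:2612.43481.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

D. Petz. Monotone metrics on matrix spaces. *Linear Algebra Appl.*, 1996.

W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.

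Y. Song and P. Dhariwal. Improved techniques for training consistency models. *ICLR*, 2024.

Y. Song, C. Durkan, I. Murray, and S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.

## A PROOFS

### A.1 Rescaling and the effective weight

Put $z=x/\sigma_t$ and $\tau=(1-t)/\sigma_t\in[0,T]$, so that $d\tau/dt=-t/\sigma_t^3$. The density of $X_t/\sigma_t$ is $\pi_\tau(z)=\mathbb E\varphi(z-\tau S)$, where $\varphi$ is the standard Gaussian density. Let $\Pi$ be the law of $S$. Its posterior is

$$\nu(dS)\propto e^{\tau z\cdot S-\tau^2|S|^2/2}\,\Pi(dS),$$

with mean $\mu$ and covariance $\Sigma$. Write $\ell=\|\Sigma\|_{\rm op}$.

Gaussian conditioning gives

$$Y=\frac{\sigma_t'}{\sigma_t}X_t-\frac t{\sigma_t^2}\big(S-\sqrt b\,\xi\big),\qquad b=\frac{s^2\sigma_t^2}{t^2},$$

where $\xi$ is standard Gaussian and independent of $(S,X_t)$. Write $v=(\sigma_t'/\sigma_t)x-(t/\sigma_t^2)f$. The ODE becomes $dz/d\tau=f$ with $z_0\sim N(0,I)$, and $v^*$ corresponds to $f=\mu$.

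With $y=S-f$ and $\zeta=\varepsilon\sigma_t^4/t^2$, the adaptive weight is proportional to $\int_0^\infty u^{p-1}e^{-u\zeta}e^{-u|y-\sqrt b\xi|^2}du$. Also

$$\mathbb E_\xi\big[e^{-u|y-\sqrt b\xi|^2}(y-\sqrt b\,\xi)\big]=(1+2ub)^{-d/2-1}e^{-\beta|y|^2}y,\qquad\beta=\frac u{1+2ub}.$$

Let $u$ have probability density proportional to $u^{p-1}e^{-u\zeta}(1+2ub)^{-d/2-1}$, and let $m_\tau$ be the law of $\beta$. Comparing gradients shows that (1) is equivalent to

$$f\in\arg\min_c\mathbb E_\nu\,\rho(|S-c|^2),\qquad\rho(0)=0,\qquad\rho'(r)=w(r):=\int e^{-\beta r}m_\tau(d\beta).$$

Every stationary point is a weighted mean of $S$, so it lies in the convex hull $\mathcal H$ of the support. In particular $f$ is bounded and the endpoint laws are tight.

**Lemma 6 (Regularity of the effective weight).** *Suppose $d\ge2p+4$ and $\chi<\infty$. Set $n=(d+2)b+\zeta$. Then $n\ge R^2/\chi$, and for some $K=C_p(1+\chi)^{p+1}$ and all $r\in[0,R^2]$,*

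$$\frac1K\le c_p(1+\chi)^{-p}\le w(r)\le1,\qquad\frac1{Kn}\le-w'(r)\le\frac Kn,\qquad\int_0^T\omega\,d\tau\le K,$$

*where $\omega(\tau)=\sup_{r\le R^2}|\partial_\tau w(r)|$. Moreover, $m_\tau(d\beta)\le C_p\beta^{-1}e^{-c_p\beta R^2/\chi}\,d\beta$.*

*Proof.* The bound on $n$ follows from $\sigma_t\ge t\ge t_0$. With $k=d/2+1\ge p+3$,

$$e^{un}\ge(1+2ub)^ke^{u\zeta}\ge(1+un/k)^k\ge\big(1+un/(p+3)\big)^{p+3}.$$

Hence the density of $nu$ at $x$ lies between $c_px^{p-1}e^{-x}$ and $C_px^{p-1}(1+x)^{-p-3}$. This gives $\mathbb Eu^2\le C_p/n^2$ and $-w'\le\mathbb Eu\le C_p/n$. The event $(1+\chi)nu\in[1/2,1]$ has probability at least $c_p(1+\chi)^{-p}$. On it, $\beta R^2\le1$ and $\beta\ge u/2$, which proves both lower bounds.

The derivatives of the unnormalized log density of $u$ in $\zeta$ and $b$ lie in $[-u,0]$ and $[-(d+2)u,0]$. Also $0\le1-e^{-\beta r}\le ru$ and $|\partial_b\beta|\le2u^2$. Therefore

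$$|\partial_\zeta w|\le r\,\mathbb Eu^2,\qquad|\partial_bw|\le(d+4)\,r\,\mathbb Eu^2.$$

The function $b$ is monotone in $t$. The function $\zeta$ has at most two monotone pieces, because $\sigma_t^2/t$ is convex. Since $n$ dominates each of $\zeta$, $(d+2)b$ and $R^2/\chi$,

$$\int_0^T\omega\,d\tau\le C_pR^2\int_0^\infty\frac{dx}{\max(x,R^2/\chi)^2}=2C_p\chi .$$

Finally, the unnormalized density of $\beta$ is $\beta^{p-1}(1-2\beta b)^{d/2-p}e^{-u\zeta}\le\beta^{p-1}e^{-2n\beta/(p+3)}$. Its normalizer is at least $\Gamma(p)n^{-p}$. Absorbing $(n\beta)^p$ into half of the exponential gives the last claim. ∎

In Appendices A.2–A.4, translate $S$ so that $\mathbb ES=0$ and $|S|\le R$. The constants $C$ and $1/c$ are polynomially bounded in $K$ and $\chi$. For $a\in\mathcal H$, let $\mathbb E^a$ denote expectation under $\nu^a\propto w(|S-a|^2)\,\nu$. Its density relative to $\nu$ lies in $[1/K,K]$, and stationarity reads $\mathbb E^fS=f$.

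### A.2 Volume expansion

**Lemma 7 (Divergence of a radial minimizer).** *For each $\tau\in(0,T)$, in the sense of distributions,*

$$\operatorname{div}_zf\ \ge\ D:=\tau\,\mathbb E^f|S-f|^2+\frac{2\tau\ell^2}{K^2n}.$$

*Proof.* The field takes values in the span of the support. Working on each parallel slice, we may assume $\Sigma\succ0$.

*The map $z\mapsto z+hf(z)$ is injective for every $h>0$.* Suppose $z+hf=z'+hf'$ with $f\ne f'$. Set

$$\Delta=\rho(|S-f|^2)-\rho(|S-f'|^2),\qquad\Lambda=(f'-f)\cdot\big(S-\tfrac12(f+f')\big).$$

These have the same sign, and $d\nu'/d\nu\propto e^{-h\tau\Lambda}$. Optimality of $f'$ and $f$ gives the contradiction

$$0\le\mathbb E_\nu[\Delta e^{-h\tau\Lambda}]<\mathbb E_\nu\Delta\le0 .$$

*The Jacobian of a smooth branch.* Let $F(z,a)=\mathbb E_\nu[w(|S-a|^2)(S-a)]$. At a zero of $F$, put $y=S-a$ and $W=\mathbb E_\nu w(|y|^2)$. Then

$$\partial_zF=\tau W\Sigma_a,\qquad\partial_aF=-W(I-A),$$

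$$\Sigma_a=\mathbb E^a[yy^\top]\succeq\frac{\Sigma}K,\qquad A=\frac{\mathbb E_\nu[-2w'(|y|^2)yy^\top]}W\succeq\frac{2\Sigma}{Kn}.$$

Since $\partial_zF$ is invertible, the zero set is a smooth manifold of the same dimension as $z$. Apply Sard's theorem to its projection onto $z$. For almost every $z$, the matrix $I-A$ is invertible at all zeros, and hence positive definite at minimizers. Up to a null set, space therefore splits into countably many Borel sets, on each of which $f$ agrees with a smooth implicit branch.

The Jacobian of that branch is $J=\tau(I-A)^{-1}\Sigma_f$. It has positive eigenvalues, and $(I-A)^{-1}\succeq I+A$ gives $\operatorname{tr}J\ge D$. Thus $\det(I+hJ)\ge1+hD$. By injectivity and the area formula, every test function $\psi\ge0$ satisfies

$$\int\psi(z+hf)(1+hD)\,dz\le\int\psi\,dz .$$

Differentiating at $h=0$ gives $\int(\nabla\psi\cdot f+\psi D)\,dz\le0$. ∎

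**Mollification errors.** Let $f^\eta$ and $D^\eta$ be the mollified functions. Let $z_\tau$ solve $\dot z=f^\eta$, and let $q_\tau$ be its density. Then $|\dot z|\le R$. Lemma 7 gives $\operatorname{div}f^\eta\ge D^\eta\ge0$, so $q_\tau\le(2\pi)^{-d/2}$. Since mollification converges in $L^1_{\rm loc}$,

$$\mathcal R_\eta:=\int_0^T\big(|f^\eta-f|+|D^\eta-D|\big)(z_\tau,\tau)\,d\tau\longrightarrow0\quad\text{in probability}.$$

Below we compute as if $\dot z=f$ and $\operatorname{div}f^\eta\ge D$. Every function that we differentiate in this way is locally Lipschitz in $z$ and independent of $\eta$. On $\{|z_0|\le\varrho\}$, each integrated inequality therefore holds up to an additive error $C'\mathcal R_\eta$. The constant $C'$ may depend on $\varrho$ and the problem, but not on $\eta$. We omit these errors until the end of Appendix A.4.

### A.3 The energy estimate

Let $g=(z-\tau S)\cdot(S-f)$, the derivative of $\log\varphi(z_\tau-\tau S)$. For any smooth $h(S,\tau)$,

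$$\frac d{d\tau}\log\pi_\tau(z_\tau)=\mathbb E_\nu g,\qquad\frac d{d\tau}\mathbb E_\nu h=\mathbb E_\nu\partial_\tau h+\operatorname{Cov}_\nu(h,g).\tag{4}$$

Define

$$\Xi=\log\int e^{(z_0\cdot S)^2/(4R^2)}\,\Pi(dS)\ge0,\qquad M_\tau=\tau R^2+R\sqrt\Xi .$$

Integrating over the Gaussian $z_0$ gives $\mathbb Ee^\Xi\le\sqrt2$.

**Lemma 8 (Motion of the posterior).** *Along each trajectory, $\|g\|_{L^2(\nu)}\le CM_\tau$. For $1/R\le\tau_1\le T$,*

$$\int_{1/R}^{\tau_1}\tau\operatorname{Var}_\nu g\,d\tau\le C\tau_1M_{\tau_1}.$$

*Proof.* Let $N=\|z_0\cdot S\|_{L^2(\nu)}$. By Jensen's inequality, the normalizer of $\nu$ is at least $e^{-\tau^2R^2/2}$. Since $|z-z_0|\le\tau R$, we get $\mathrm{KL}(\nu\|\Pi)\le\tau N+\frac32\tau^2R^2$. The Donsker–Varadhan inequality gives $N^2\le4R^2(\mathrm{KL}(\nu\|\Pi)+\Xi)$. Solving this quadratic inequality yields $N\le7M_\tau$. Hence $|z_0\cdot f|=|\mathbb E^f[z_0\cdot S]|\le CM_\tau$. Since $|g-z_0\cdot(S-f)|\le2\tau R^2$, the first claim follows.

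Replace $\rho$ outside $[0,R^2]$ by its $C^1$ affine extension to $\mathbb R$. The loss on $\mathcal H$ is unchanged, and now $\rho'\in[1/K,1]$ and $|\partial_\tau\rho'|\le\omega$ everywhere. Equation (3) has a unique solution $\mathcal E(z,\tau)$. It is locally Lipschitz, because the right side of (3) is a minimum over $\mathcal H$ of smooth functions.

Expanding $|z-\tau f|^2=|(z-\tau S)+\tau(S-f)|^2$ gives

$$\hat g:=\frac\tau2(U-V)=g+\frac{\mathcal E-|z-\tau f|^2}{2\tau}.$$

Write $\rho(U)-\rho(V)=\vartheta\,(U-V)$ with $\vartheta\in[1/K,1]$. Equation (3) says $\mathbb E_\nu[\vartheta\hat g]=0$, so the constant $\hat g-g$ is at most $CM_\tau$ in absolute value. Combining this with $z-\tau f=z_0+\int_0^\tau f\,d\tau'-\tau f$ and the bound on $z_0\cdot f$, we obtain

$$\|\hat g\|_{L^2(\nu)}\le CM_\tau,\qquad\big|\mathcal E-|z_0|^2\big|\le C\tau M_\tau.\tag{5}$$

Now differentiate (3) using (4). At almost every time, the derivative of the minimum value is obtained by holding $f$ fixed. Since $\dot U=(\dot{\mathcal E}+2g-2\tau U)/\tau^2$ and $\rho(U)-\rho(V)$ has mean zero,

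$$\frac{\mathbb E_\nu\big[\rho'(U)(\dot{\mathcal E}+2g-2\tau U)\big]}{\tau^2}+\mathbb E_\nu\big[(\rho(U)-\rho(V))\hat g\big]+\mathbb E_\nu\big[\partial_\tau\rho(U)-\partial_\tau\rho(V)\big]=0 .$$

The second term equals $\frac2\tau\mathbb E_\nu[\vartheta\hat g^2]\ge\frac2{K\tau}\operatorname{Var}_\nu g$. The third has absolute value at most $\frac{2\omega}\tau\mathbb E_\nu|\hat g|$. Also $\tau|U|\le\tau R^2+2|\hat g|$. Therefore

$$\dot{\mathcal E}\le-\frac{2\tau}K\operatorname{Var}_\nu g+C(1+\tau\omega)M_\tau .$$

Integrate, and use (5) at both endpoints together with $\int\omega\le K$. ∎

### A.4 Proof of Theorem 1

Let $Z_\tau=\log(q_\tau/\pi_\tau)(z_\tau)$, so $Z_0=0$. Stationarity gives $\mathbb E^fg=-\tau\,\mathbb E^f|S-f|^2$. Lemma 7 and (4) then yield

$$\dot Z\le\mathbb E^fg-\mathbb E_\nu g-c\,\tau\ell^2/n.\tag{6}$$

For $\tau\le1/R$, Lemma 8 bounds the right side by $CR(1+\sqrt\Xi)$. This interval contributes at most $C(1+\sqrt\Xi)$.

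For later times, we compare (6) with the derivative of the bounded function

$$\Theta=\log\mathbb E_\nu w(|S-\mu|^2)\in[-\log K,0].$$

Write $\varsigma^2=\operatorname{Var}_\nu g$. By (4), $|\dot\mu|=|\operatorname{Cov}_\nu(S,g)|\le\sqrt\ell\,\varsigma$. Also $|\mathbb E_\nu[w'(|S-\mu|^2)(S-\mu)]|\le K\sqrt\ell/n$. Hence

$$\big|\dot\Theta-(\mathbb E^\mu g-\mathbb E_\nu g)\big|\le C\ell\varsigma/n+K\omega.\tag{7}$$

Let $\delta=f-\mu$. The bound $d\nu^f/d\nu\le K$ gives $|\delta|^2\le K\ell$. Thus

$$|S-f|^2-|S-\mu|^2=|\delta|^2-2\delta\cdot(S-\mu)$$

has $L^2(\nu)$ norm at most $3K\ell$. The densities of $\nu^f$ and $\nu^\mu$ consequently differ by at most $C\ell/n$ in $L^2(\nu)$, and

$$|\mathbb E^fg-\mathbb E^\mu g|\le C\ell\varsigma/n.\tag{8}$$

Combine (6)–(8), maximize over $\ell$, and use $1/n\le\chi/R^2$:

$$\dot Z-\dot\Theta\le\frac{C\ell\varsigma-c\tau\ell^2}n+K\omega\le\frac{C\varsigma^2}{R^2\tau}+K\omega .$$

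By Lemma 8, the integral of $\varsigma^2/(R^2\tau)$ over $[2^j/R,2^{j+1}/R]\cap[0,T]$ is at most $C(1+2^{-j}\sqrt\Xi)$ for each $j\ge0$. Only $O(L)$ of these intervals are nonempty, so

$$Z_T\le C(L+\sqrt\Xi).$$

Restoring the mollification error and using $\Pr(\Xi>a^2)\le\sqrt2e^{-a^2}$, the mollified endpoint law satisfies

$$Q^\eta(A)\le e^{C(L+a)}P(A)+\sqrt2e^{-a^2}+\Pr(|z_0|>\varrho)+\Pr(C'\mathcal R_\eta>1).$$

Let $\eta\to0$ and then $\varrho\to\infty$. We obtain $Q(A)\le e^{C(L+a)}P(A)+\sqrt2e^{-a^2}$ for open $A$, and for Borel $A$ by outer regularity. Letting $a\to\infty$ on null sets shows $Q\ll P$. Taking $A=\{dQ/dP>2e^{C(L+a)}\}$ gives $Q(A)\le2\sqrt2e^{-a^2}$. After enlarging $C$, this is the tail bound in (2), and integrating it gives the KL bound. ∎

### A.5 Proof of Proposition 3

Here $s=T=\chi=1$ and $S\in\{0,\sqrt d\,e_1\}$. Let $y=z\cdot e_1$, $r=\sqrt d\,\tau$ and $f=\gamma\sqrt d\,e_1$, so that $dy/dr=\gamma$. The posterior probability $q(y,r)$ of the lighter component has log odds $ry-r^2/2-\log2$. The exact flow is $dy/dr=q$.

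If $q<1/2$, comparing $\gamma$ with $1-\gamma$ shows that a minimizer has $\gamma\le1/2$. Stationarity gives

$$\frac\gamma{1-\gamma}=\frac q{1-q}\cdot\frac{w(d(1-\gamma)^2)}{w(d\gamma^2)},$$

so $\gamma\le q$. For $r\le0.1$ we have $n\le2d$. If also $q\in[0.3,0.4]$, Lemma 6 bounds the ratio of weights away from one. Then $\gamma\le q-11a$ for some $a=a_p\in(0,0.1)$.

Let $\Phi$ be the standard normal distribution function. The exact trajectory $y^*$ started at $\Phi^{-1}(2/3)\approx0.43$ is the $2/3$-quantile at every time. At the point $y_h=r/2+(\log2)/r$ where $q=1/2$, the two weighted component densities agree. Since the Mills ratio is decreasing, $\frac13\Phi(y_h-r)>\frac23\Phi(-y_h)$. Hence $y^*<y_h$, and $q<1/2$ along $y^*$.

Set $\bar y=y^*+a(1-10r)_+$. For $r<0.1$, we have $\bar y\in(0,1)$ and $q(\bar y,r)\in(0.3,0.4)$, so

$$\gamma\le q(\bar y,r)-11a\le q(y^*,r)-10a=\bar y'.$$

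For $r>0.1$, we have $\gamma\le q(\bar y,r)=\bar y'$. The upper bounds $q-11a$ and $q$ are Lipschitz and hold in a neighborhood of $\bar y$. By Grönwall's inequality, mollified trajectories starting below $\bar y$ stay below $\bar y+o(1)$. Thus $H=\{x_1\le y^*(\sqrt d)\}$ satisfies $Q(H)\ge\Phi(\Phi^{-1}(2/3)+a)$. ∎

### A.6 A kernel inequality and the proof of Theorem 4

Put $\lambda=\tau^2$. Since $|d\lambda/dt|=2t(1-t)/\sigma_t^4$,

$$\mathcal B=\frac12\int_0^{T^2}\mathbb E|f-\mu|^2\,d\lambda .$$

Realize $\tau z$ as $\theta_\lambda=\lambda S+B_\lambda$, where $B$ is a Brownian motion. For bounded $h$, the localization identity states that $d\,\mathbb E_\nu h=\operatorname{Cov}_\nu(h,S)\cdot dW_\lambda$, where $W$ is the innovation Brownian motion (El Alaoui & Montanari, 2022).

**Lemma 9 (Kernel covariances with moving centers).** *At each $(\theta,\lambda)$, choose measurably a center $a$ and a probability measure $m\le\bar m$, where $\bar m$ is a fixed measure on $(0,\infty)$. Set $k(S)=\int e^{-\beta|S-a|^2}m(d\beta)$. If always $\mathbb E_\nu k\ge1/\kappa$, then*

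$$\int_0^{T^2}\mathbb E\Big|\frac{\operatorname{Cov}_\nu(k,S)}{\mathbb E_\nu k}\Big|^2d\lambda\le4\kappa\log(1+\kappa)\int(1-e^{-\beta R^2})\,\bar m(d\beta).$$

*Proof.* Let $k_{\beta,a}=e^{-\beta|S-a|^2}$ and

$$J_\beta=\sup_a\frac{|\operatorname{Cov}_\nu(k_{\beta,a},S)|^2}{\mathbb E_\nu k_{\beta,a}+1/\kappa}.$$

By Cauchy–Schwarz in $\beta$, the squared ratio in the lemma is at most $2\kappa\int J_\beta\,\bar m(d\beta)$. It suffices to prove

$$\int_0^{T^2}\mathbb EJ_\beta\,d\lambda\le2(1-e^{-\beta R^2})\log(1+\kappa).\tag{9}$$

The Gaussian kernel is positive definite, so $e^{-\beta|x-a|^2/2}=\langle\psi(x),\psi(a)\rangle$ for unit vectors $\psi(x)$ in a separable Hilbert space. Let $\psi_N$ consist of the first $N$ coordinates. The matrix $A_\lambda=\mathbb E_\nu[\psi_N(S)\psi_N(S)^\top]$ is positive semidefinite with trace at most one. It satisfies $dA=\sum_iD_i\,dW_i$, where $D_i=\operatorname{Cov}_\nu(\psi_N\psi_N^\top,S_i)$.

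Let $h(r)=(r+1/\kappa)\log(1+\kappa r)-r$. This function is convex, with $h(0)=0$ and $h'(r)=\log(1+\kappa r)$. Work in an eigenbasis of $A+I/\kappa$, with eigenvalues $\alpha_j$. The second derivative of $\operatorname{tr}h(A)$ in a symmetric direction $D$ is

$$\mathcal Q(D)=\sum_{j,l}D_{jl}^2\,\frac{\log\alpha_j-\log\alpha_l}{\alpha_j-\alpha_l}\ge\sum_{j,l}\frac{2D_{jl}^2}{\alpha_j+\alpha_l}.$$

The inequality compares logarithmic and arithmetic means, as in the ordering of matrix Fisher metrics (Petz, 1996). Cauchy–Schwarz now gives $(x^\top Dx)^2\le\mathcal Q(D)\,(x^\top Ax+1/\kappa)$ for every $|x|\le1$. Since $\operatorname{tr}h(A)\le h(1)$, Itô's formula yields

$$\frac12\int_0^{T^2}\mathbb E\sum_i\mathcal Q(D_i)\,d\lambda\le h(1)-h(\|A_0\|_{\rm op})\le(1-\|A_0\|_{\rm op})\log(1+\kappa).$$

Take $x=\psi_N(a)$ and let $N\to\infty$. Then $x^\top Ax\to\mathbb E_\nu k_{\beta,a}$ and $x^\top D_ix\to\operatorname{Cov}_\nu(k_{\beta,a},S_i)$. Choosing $a$ in the support shows $\liminf\|A_0\|_{\rm op}\ge e^{-\beta R^2}$. Fatou's lemma proves (9). ∎

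*Proof of Theorem 4.* At a stationary point, $f-\mu=\operatorname{Cov}_\nu(k,S)/\mathbb E_\nu k$ with $k=w(|S-f|^2)$. Apply Lemma 9 with $\kappa=C_p(1+\chi)^p$ and the dominating measure of Lemma 6. The remaining integral is Frullani's:

$$\int_0^\infty(1-e^{-\beta R^2})\,e^{-c_p\beta R^2/\chi}\,\frac{d\beta}\beta=\log(1+\chi/c_p).\qquad∎$$

### A.7 Proof of Theorem 5

Here $b=0$ and $\zeta=\varepsilon t^2\le1$. Up to a positive factor,

$$\rho(r)=\int_0^\infty\frac{1-e^{-\beta r}}\beta\,m(d\beta),\qquad m(d\beta)=\beta^{p-1}e^{-\beta\zeta}d\beta .$$

**The upper bound for $p\le1$.** Split $\rho=\rho_0+\rho_1$ into the integrals below and above $\beta_0=d^{-p/(1+p)}$. Set

$$k=\rho_0'(|S-f|^2),\qquad W=\mathbb E_\nu k,\qquad\gamma=\operatorname{Cov}_\nu(k,S)/W,\qquad\delta=f-\mu .$$

Consider moving the prediction from $f$ to $\mu$. By concavity, the $\rho_0$ part of the loss increases by at most

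$$\mathbb E_\nu\big[k\,(|S-\mu|^2-|S-f|^2)\big]=W(2\delta\cdot\gamma-|\delta|^2).$$

Because $\mathbb E_\nu k_{\beta,f}$ decreases in $\beta$, the $\rho_1$ part increases by at most $\int_{\beta_0}^\infty\beta^{-1}\mathbb E_\nu k_{\beta,f}\,dm\le W\Delta$, where

$$\Delta=\frac{\int_{\beta_0}^\infty\beta^{-1}dm}{m([0,\beta_0])}\le\frac p{\beta_0}\int_1^\infty x^{p-2}e^{-(x-1)\beta_0\zeta}dx\le\frac{C\log(2d/\varepsilon)}{\beta_0}.$$

The last step uses $p\le1$. Since $f$ is a global minimizer, $|\delta|^2\le2\delta\cdot\gamma+\Delta$. Hence $|\delta|^2\le4|\gamma|^2+2\Delta$.

As $\beta_0\zeta\le1$, the normalized restriction of $m$ to $[0,\beta_0]$ has density within a factor $e$ of $p\beta^{p-1}\beta_0^{-p}$. Restricting further to $\beta\le1/(4d)$ gives $W/m([0,\beta_0])\ge c(\beta_0d)^{-p}$. Lemma 9 therefore applies with $\kappa=Cd^{p/(1+p)}$ and a dominating measure of mass $e$. It gives $\int\mathbb E|\gamma|^2d\lambda\le Cd^{p/(1+p)}\log(2d)$, which proves (a).

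**The lower bound for $p>1$.** Let $\mathsf U$ be uniform on $\mathcal C=\{-1,1\}^d$. Draw $N=2^{d+2}$ independent points $x_i\sim\mathsf U$, and form the long-tailed law

$$\Pi=\frac12\mathsf U+\frac1{2H}\sum_{i=1}^N\frac{\delta_{x_i}}i,\qquad H=\sum_{i=1}^N\frac1i\le4d .$$

Fix $\theta$, and let $\Lambda(x)=e^{\theta\cdot x}/\prod_j\cosh\theta_j$. Then $\mathbb E_{\mathsf U}\Lambda=1$ and $\Lambda\le2^d$. The posterior is

$$\nu=\frac1{1+Z}\Big(\Lambda\,\mathsf U+\sum_i\frac{\Lambda(x_i)}{iH}\delta_{x_i}\Big),\qquad Z=\sum_i\frac{\Lambda(x_i)}{iH}.$$

Since $\mathbb EZ=1$, we have $\Pr(Z>4)\le1/4$. Also $\sum_i\Pr(\Lambda(x_i)\ge i/4)=\mathbb E_{\mathsf U}\lfloor4\Lambda\rfloor\ge3$, so some index has $\Lambda(x_i)\ge i/4$ with probability at least $1-e^{-3}$. With probability at least $1/2$, therefore, $\nu\ge\Lambda\mathsf U/5$ and $\nu$ has an atom of mass at least $1/(20H)$.

On this event, $1-|\mu_j|\ge(1-|\tanh\theta_j|)/5$ for every $j$. For $p>1$, the prediction $f$ maximizes $\mathbb E_\nu(|S-f|^2+\zeta)^{1-p}$. Comparison with the heavy atom gives

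$$\operatorname{dist}(f,\mathcal C)^2\le\zeta(20H)^{1/(p-1)}=o(d)$$

under either condition on $\varepsilon$. Consequently,

$$|f-\mu|^2\ge\tfrac12\operatorname{dist}(\mu,\mathcal C)^2-\operatorname{dist}(f,\mathcal C)^2\ge\frac1{50}\sum_j(1-|\tanh\theta_j|)^2-o(d).$$

The law of $\theta_\lambda$ under $\Pi$ dominates half its law under $\mathsf U$, and the latter does not depend on the points $x_i$. Under $\mathsf U$, the sum has expectation at least $cd$, uniformly for $\lambda\le T^2$. Multiply the lower bound by the indicator of the event, and integrate over $\theta$, $\lambda$ and the points. The average is at least $cd$ for large $d$. The integrated lower bound depends on neither the selection of $f$ nor the admissible $\varepsilon$, so one choice of the points gives $\mathcal B\ge cd$ for all of them. ∎
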